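# Pure-DP Counting in the Shuffle Model with Tight Message Bounds for Every Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffle model, $n$ users send anonymous messages from which an analyzer estimates how many of them hold the bit 1. Under pure differential privacy, the best published protocols send $O(\log n)$ one-bit messages per user, while the best lower bound is $\Omega(\sqrt{\log n})$. We show that the correct exponent depends on the alphabet. For constant $\varepsilon$ and an alphabet of $k$ symbols, the optimal number of messages is
$$\Theta\big((\log n)^{\theta_k}\big),\qquad \theta_k=\frac{2^{k-1}}{2^k-1},$$
uniformly over $1\le k\le e^{\sqrt{\log n}}$. In particular, $\Theta(\log^{2/3}n)$ one-bit messages are necessary and sufficient, and no fixed alphabet attains $\sqrt{\log n}$. The lower bound applies to the expected number of messages and to any error $n^{1/2-\Omega(1)}$. The upper bound holds on every execution, with error arbitrarily close to that of the discrete Laplace mechanism.

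## 1 Introduction

The shuffle model lets users contribute to a statistic without trusting the party that computes it [4, 6, 8]. Each user turns her data into a few messages, and a shuffler hides who sent what. Counting is the model's basic task. It underlies histograms, statistical queries and the aggregation of gradients in private federated learning.

Counting is well understood under approximate differential privacy (DP), where about one message per user gives nearly central accuracy [11]. Pure DP is more expensive. Ghazi, Golowich, Kumar, Manurangsi, Pagh and Velingker [9] achieved constant error with $O(\log n)$ one-bit messages, and proved that $\Omega(\sqrt{\log n})$ bits are needed. Later protocols improved the error [7, 10] but not the dependence on $n$. This leaves the question: *how many messages from a given alphabet does pure privacy require?*

The known lower bound uses accuracy only to conclude that a user's outputs on inputs 0 and 1 are nearly disjoint. That condition cannot yield more than $\sqrt{\log n}$, and [9] leaves open whether a stronger one can. Protocols face a different difficulty. Likelihood ratios must stay bounded at every output, including the extreme ones where all users reach their message limit.

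We determine the answer for every alphabet of size up to $e^{\sqrt{\log n}}$ (Table 1). Our contributions are:

1. **A lower bound.** With $k$ symbols and $m$ expected messages per user, the error is at least $\sqrt n\,e^{-O_\varepsilon(m^{1/\theta_k}+m\log k)}-1$. Ghazi, Kumar and Manurangsi [10, Section 5] asked for a lower bound on the expected number of messages.
2. **A matching protocol.** For one-bit messages it has error $O(1/\varepsilon)$ and never sends more than $O((\log n/\varepsilon)^{2/3})$ messages. The same paper asked whether $O(\log n/\varepsilon)$ is possible in the worst case.
3. **The best alphabet.** In the cost measure $m\log k$ of [9], the optimum is $\Theta(\sqrt{\log n}\,\log\log\log\log n)$.

**Table 1.** Messages per user for constant $\varepsilon$ and constant error.

| Alphabet | Lower bound [9] | Upper bound [9, 10] | This paper (tight) |
|---|---|---|---|
| $k=1$ | $\sqrt{\log n}$ | $\log n$ | $\log n$ |
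| $k=2$ | $\sqrt{\log n}$ | $\log n$ | $\log^{2/3}n$ |
| $k=3$ | $\sqrt{\log n}$ | $\log n$ | $\log^{4/7}n$ |
| $2\le k\le e^{\sqrt{\log n}}$ | $\sqrt{\log n/\log k}$ | $\log n$ | $(\log n)^{\theta_k}$ |

## 2 Preliminaries

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm, and $*$ for convolution. Logarithms are natural unless marked, and $z^y=\prod_j z_j^{y_j}$ with $0^0=1$. Note that $1/\theta_k=2-2^{1-k}$. Appendix A lists the main symbols.

**Protocols.** We use the one-round model of [9]. User $i$ holds $x_i\in\{0,1\}$. With private coins, she draws $Y_i\in\mathbb N^k$ from a law $P_{x_i}$ and sends $Y_{ij}$ copies of symbol $j$. The analyzer sees only $\sum_iY_i$. The protocol is *$\varepsilon$-private* if changing one input changes the probability of every value of this sum by a factor of at most $e^\varepsilon$.

A user sends $\|Y_i\|_1$ messages, and this number may vary. Sending *exactly* $m$ messages from $k+1$ symbols is equivalent to sending at most $m$ from $k$ symbols, because the last count is then redundant. The protocol of [9] sends a fixed number of bits, so it has $k=1$ in our terms.

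**Error.** We write $\mathrm{err}$ and $\mathrm{MSE}$ for the expected absolute and squared error in estimating $\sum_ix_i$, maximized over inputs. The central benchmark is discrete Laplace noise, which has variance $\mathcal V_\varepsilon=2e^{-\varepsilon}/(1-e^{-\varepsilon})^2$. For $\varepsilon\le1$ this is $\Theta(\varepsilon^{-2})$ and at least $\varepsilon^{-2}$.

**Generating Functions.** As observed in [9], an $\varepsilon$-private protocol satisfies
$$\sum_yP_x(y)z^y\le e^\varepsilon\sum_yP_{1-x}(y)z^y\qquad(x\in\{0,1\},\ z\in[0,1]^k).\tag{1}$$
For $z\in(0,1]^k$, compare $\mathbb E z^{\sum_iY_i}$ on neighboring inputs and cancel the other users' factors. Continuity gives the remaining $z$.

## 3 On the Privacy and Accuracy of Small Alphabets

Section 3.1 identifies an arithmetic obstruction to accuracy, which we call a relation. Section 3.2 shows that privacy forces a relation whenever there are too few messages (Theorem 3.5). Section 3.3 gives the matching protocol (Theorem 3.8), and Section 3.4 combines the two. Proofs are in Appendix B.

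### 3.1 Short Relations Cause Large Error

We begin with two examples that use a single symbol.

**Remark 3.1 (A direct encoding needs many messages).** Suppose that input $x$ produces $t+x$ messages except with probability $\tau\le1/2$. At $z=e^{-\varepsilon}/4$, inequality (1) gives $z^t/2\le e^\varepsilon(z^{t+1}+\tau)$. Hence $\tau\ge z^{t+1}$, and $\tau=n^{-\Omega(1)}$ requires $t=\Omega(\log n)$.

**Remark 3.2 (A parity encoding cannot be summed).** Suppose instead that input 0 often produces $t$ messages and often $t+2$, while input 1 often produces $t+1$. The two laws can be disjoint. Nevertheless, two users holding 0 can be replaced by two users holding 1 without changing the analyzer's view.

**Definition 3.3 (Relation).** A *$\tau$-relation* is a finitely supported function $c:\mathbb N^k\times\{0,1\}\to\mathbb Z$ such that $P_x(y)\ge\tau$ whenever $c(y,x)\ne0$, and
$$\sum c(y,x)=0,\qquad\sum c(y,x)\,y=0,\qquad\sum c(y,x)\,x\ne0.$$

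A relation changes the count while preserving both the number of users and the view.

**Proposition 3.4 (Relation to error bound).** *A protocol with a $\tau$-relation $c$ has*
$$\mathrm{err}\ge\tfrac18\big\lfloor\sqrt{n\tau}/\|c\|_1\big\rfloor.$$

### 3.2 The General Link Between Alphabet Size and Error

**Theorem 3.5 (Privacy forces a relation).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all integers $n,k,m\ge1$. Every $\varepsilon$-private protocol with $k$ symbols, and at most $m$ expected messages on each input, has a $\tau$-relation $c$ with*
$$\log(8\|c\|_1/\tau)\le C_\varepsilon\big(m^{1/\theta_k}+m\log k\big).$$
*Consequently,*
$$1+\mathrm{err}\ge\sqrt n\,\exp\!\big(-C_\varepsilon(m^{1/\theta_k}+m\log k)\big).$$

The exponent arises as follows. Put $S=m^{2^{1-k}}$. We choose $z$ in (1) so that the terms decay like a Gaussian of variance about $S$ around one output. If there is no relation, some linear functional reads the input from the nearby outputs. Moving $\log z$ along that functional would violate (1), unless another output lies in a new direction.

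Integrality bounds the norm of the functional by the product of the lengths of the directions already found. The next direction can be at most $S$ times longer than this product, which gives the lengths $S,S^2,S^4,\dots$. There is room for only $k-1$ directions, and the product of their lengths is $m/S$.

### 3.3 Gaussian Carries: A Matching Protocol

The lower bound suggests a number system whose radices are roughly $S,S^2,S^4,\dots$. Symbol $j$ has value $g_j$. A user represents an integer $v$ by a random digit vector $y$ with $\langle g,y\rangle=v$.

**Parameters.** Given $\varepsilon,\rho,\delta\in(0,1]$, put
$$\chi=\log\frac3{\rho\varepsilon},\qquad\ell=\log\frac1\delta+\chi\min\{k,\chi\}.$$
Let $\eta=c_0\rho\varepsilon$, $L=C_0\ell$ and $\Lambda=L/\eta$. Here $c_0$ is a small absolute constant and $C_0$ is a large one, chosen in that order.

If $2^k-1\ge\log_2\Lambda$, replace $k$ by the least integer with this property and leave the other symbols unused. Then set
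$$S=\big\lceil\Lambda^{1/(2^k-1)}\big\rceil,\quad\sigma^2=S/\eta,\quad\sigma_j=2^{-j}\sigma,\quad g_j=8^{j-1}S^{2^{j-1}-1},\quad T_j=\lfloor\sigma_j\sqrt L\rfloor.$$

**Definition 3.6 (Encoding).** For $y\in\mathbb Z^k$ and $v\in\mathbb Z$, let
$$q(y)=\sum_j\frac{y_j^2}{\sigma_j^2},\qquad f_v(y)=e^{-2q(y)}\mathbf 1\{\langle g,y\rangle=v\},\qquad\psi(y)=e^{-q(y)}.$$
With $\mathcal B=\{y\in\mathbb Z^k:|y_j|\le T_j\text{ for all }j\}$ and $\beta=e^{-L/20}$, the unnormalized encoding of $v$ is
$$E_v=(f_v+\beta\psi)\mathbf 1_{\mathcal B}.$$

The term $\beta\psi$ does not depend on $v$ and has little mass. Because it is wider than $f_v$, it absorbs the errors caused by truncating to $\mathcal B$.

**Proposition 3.7 (Exchange of one unit).** *Let $\zeta=400\eta$. For all $a,b\in\mathbb Z$, pointwise,*
$$E_a*E_b\le e^{\zeta}\,E_{a+1}*E_{b-1}.$$

**The Protocol.** Put $\varepsilon'=\varepsilon-2\zeta$ and $\alpha=e^{-\varepsilon'}$. Let $\xi$ be the difference of two independent negative binomial variables, each with law
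$$\pi(t)=\binom{t-1+1/n}{t}(1-\alpha)^{1/n}\alpha^t,\qquad t\in\mathbb N.$$
A sum of $n$ independent draws from $\pi$ is geometric. Hence a sum of $n$ copies of $\xi$ is discrete Laplace with variance $\mathcal V_{\varepsilon'}$ [12, 2].

- **User.** On input $x$, draw $\tilde Y\in\mathcal B$ with probability proportional to $\mathbb E_\xi E_{x+\xi}$. Send $\tilde Y_j+T_j$ copies of symbol $j$.
- **Analyzer.** Let $\mu_x$ be the mean of $\langle g,\tilde Y\rangle$ on input $x$. Subtract the offsets $nT_j$ and output $\big(\langle g,\sum_i\tilde Y_i\rangle-n\mu_0\big)/(\mu_1-\mu_0)$.

If $n<1/\varepsilon$, the users instead send nothing and the analyzer outputs $n/2$.

**Theorem 3.8 (Privacy, accuracy and cost).** *For all $n,k\ge1$ and $\varepsilon,\rho,\delta\in(0,1]$, the protocol is $\varepsilon$-private and*
$$\mathrm{MSE}\le(1+\rho)\mathcal V_\varepsilon+\delta n.$$
*No user ever sends more than $C(\ell/(\rho\varepsilon))^{\theta_k}$ messages, where $C$ is absolute.*

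### 3.4 Applications: Optimal Message and Bit Complexity

**Corollary 3.9 (Messages).** *Fix $\varepsilon>0$ and $a\in(0,1/2)$. For large $n$ and every $1\le k\le e^{\sqrt{\log n}}$:*

- *error $O(1)$ is achievable with $O((\log n)^{\theta_k})$ messages per user in the worst case;*
- *error at most $n^{1/2-a}$ requires $\Omega((\log n)^{\theta_k})$ messages in expectation.*

*The constants do not depend on $k$.*

**Corollary 3.10 (Bits).** *Charge $m\log_2k$ for a limit of $m\ge1$ messages from $k\ge2$ symbols, as in [9, Definition 7]. For either error target in Corollary 3.9, the least cost over all alphabets is $\Theta(\sqrt{\log n}\,\log\log\log\log n)$.*

The last factor is specific to messages of equal length. Our protocol uses symbol $j$ only $O(2^{-j}m)$ times, so a variable-length code would remove it.

**Implications for Protocol Design.** First, the protocol of [9] has optimal dependence on $n$ among protocols that send a fixed number of one-bit messages. Letting that number vary lowers the exponent from $1$ to $2/3$.

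Second, for $1/n\le\varepsilon\le1$, Theorem 3.8 with $k=2$, constant $\rho$ and $\delta=\rho/n$ gives MSE at most $(1+2\rho)\mathcal V_\varepsilon$ with $O((\log n/\varepsilon)^{2/3})$ one-bit messages.

Third, the two theorems also describe smaller budgets. For fixed $k$ and $\varepsilon$ and large $m$, the optimal MSE decays as $n\exp(-\Theta(m^{2-2^{1-k}}))$ until it reaches a constant.

## 4 Related Work

**Approximate Privacy.** Without a shuffler, counting has error $\Omega(\sqrt n)$ [5]. With one, nearly central accuracy is available through additive secret sharing [13, 2] or correlated noise [11]. Shvets [17] studies the sharp minimax error of single-message counting. These results allow privacy to fail on rare outputs, whereas (1) constrains all of them.

**Pure Privacy.** A single message gives no advantage over the local model [1]. The closest work is [9], which proves $m^2\log k=\Omega(\log n)$ for worst-case communication by linear programming duality. It also shows, using truncated discrete Gaussians, that near-disjointness and the generating-function inequality cannot give more than $\sqrt{\log n}$. We keep that inequality and replace near-disjointness by the absence of relations.

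Cheu and Yan [7] obtain error $O(1/\varepsilon)$ with polynomially many messages. Ghazi, Kumar and Manurangsi [10] obtain it with $O(\log n/\varepsilon)$ expected messages and no worst-case limit.

**Techniques.** A rare input-independent output protects the boundary of the support in [9, 10]. Adding a common mass to two measures in order to cap their ratio is also the reference-flow device of Lei et al. [14]. The term $\beta\psi$ serves both purposes here.

Gaussian digit vectors with a prescribed weighted sum come from the gadget lattices of Micciancio and Peikert [15]. Translating a Gaussian lattice sum is a standard manipulation; see [3]. The exponents $\theta_k$ also occur in batched bandits [16], although we use no result from that setting.

## 5 Conclusion and Discussion

For constant $\varepsilon$, pure-DP counting with $k\le e^{\sqrt{\log n}}$ symbols takes $\Theta((\log n)^{\theta_k})$ messages per user. Each additional symbol roughly halves the distance of the exponent from $1/2$.

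We do not determine the number of messages for larger alphabets, or the optimal dependence on $\varepsilon$ as $\varepsilon\to0$. The constants in the protocol are large, and it is stated with exact real probabilities. A practical version would need to address both points.

## References

[1] V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. ITC 2020.

[2] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.

[3] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.

[4] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.

[5] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.

[6] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

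[7] A. Cheu, C. Yan. Pure differential privacy from secure intermediaries. arXiv:2112.10032.

[8] Ú. Erlingsson et al. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.

[9] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, A. Velingker. Pure differentially private summation from anonymous messages. ITC 2020. Numbering follows arXiv:2002.01919.

[10] B. Ghazi, R. Kumar, P. Manurangsi. Pure-DP aggregation in the shuffle model: Error-optimal and communication-efficient. ITC 2024. Numbering follows arXiv:2305.17634.

[11] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. ICML 2020.

[12] S. Goryczka, L. Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. *IEEE TDSC*, 2017.

[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

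[14] Z. Lei et al. Stable GFlowNets with TV monitoring and probabilistic guarantees. arXiv:2605.01729.

[15] D. Micciancio, C. Peikert. Trapdoors for lattices: Simpler, tighter, faster, smaller. EUROCRYPT 2012.

[16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.

[17] A. Shvets. Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality. arXiv:2603.10073.

## Appendix A: Notation

| Symbol | Definition |
|---|---|
| $n,k,m$ | Numbers of users, symbols and messages per user |
| $P_x$ | Law of a user's message counts on input $x$ |
| $\theta_k$ | $2^{k-1}/(2^k-1)$ |
| $\mathcal V_\varepsilon$ | Variance of discrete Laplace noise |
| $g_j,\sigma_j,T_j$ | Value, width and range of digit $j$ |
| $E_v$ | Unnormalized encoding of the integer $v$ |
| $V$ | $\sum_jg_jT_j$, the largest value represented in $\mathcal B$ |
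| $\Gamma$ | $\sum_{y\in\mathbb Z^k}e^{-q(y)/2}$ |

## Appendix B: Proofs of Propositions and Theorems

### B.1 Proposition 3.4 (Relation to error bound)

Draw the inputs independently and uniformly. Let $N(y,x)$ count the users with input $x$ and output $y$. Every cell $(y,x)$ in the support of $c$ has probability at least $\tau/2$.

Fix two such cells $a,b$, with unit vectors $e_a,e_b$. We may generate each user by first flagging her with probability $\tau$. A flagged user picks $a$ or $b$ by a fair coin, and an unflagged user draws from the remaining mass.

Condition on the number $J$ of flagged users and on the counts of the unflagged users. Adding $e_a-e_b$ to $N$ then shifts a $\mathrm{Bin}(J,1/2)$ variable by one. The total variation distance of this shift equals the largest binomial probability, which is at most $(J+1)^{-1/2}$. Since $\mathbb E(J+1)^{-1}\le1/(n\tau)$,
$$\mathrm{TV}(N,N+e_a-e_b)\le(n\tau)^{-1/2}.$$
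Let $h=\lfloor\sqrt{n\tau}/\|c\|_1\rfloor$. The vector $hc$ is a sum of $h\|c\|_1/2$ such moves, so $\mathrm{TV}(N,N+hc)\le1/2$.

For an integer array $r$ whose view $\sum r(y,x)y$ is possible, let $p(r)$ be the probability that the analyzer, given this view, misses $\sum r(y,x)x$ by at least $h/2$. The arrays $N$ and $N+hc$ have the same view, and their counts differ by at least $h$. Thus $p(N)+p(N+hc)\ge1$. Taking expectations gives $2\mathbb Ep(N)+1/2\ge1$, so the average error is at least $h/8$. ∎

### B.2 Theorem 3.5 (Privacy forces a relation)

Constants in this subsection may depend on $\varepsilon$. Put $M=16m$ and $\Omega=\{y\in\mathbb N^k:\|y\|_1\le M\}$, so $|\Omega|\le(k+1)^M$. Exchanging the two input labels preserves relations, and we may do so freely.

**Lemma B.1 (Localization).** *Let $B\ge\log(k+1)+\varepsilon+2$ and $\tau=e^{-24Bm}$. Let $w$ be convex and continuously differentiable on $[0,M]$, with $w(0)=0$ and $0\le w'\le B/4$. After possibly exchanging labels, there is $y^*\in\Omega$ with the following properties. The set*
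$$\mathcal H=\{(v,x):y^*+v\in\Omega,\ \operatorname{supp}v\subseteq\operatorname{supp}y^*,\ P_x(y^*+v)\ge\tau\}$$
*contains $(0,0)$ and carries positive weights $Q$ with $Q(0,0)=1$ and*
$$Q(v,x)\le\exp\Big(-\sum_j\big[w(y_j^*+v_j)-w(y_j^*)-w'(y_j^*)v_j\big]\Big).\tag{2}$$
*The sums $G_x(s)=\sum_{v:(v,x)\in\mathcal H}Q(v,x)e^{\langle s,v\rangle}$ satisfy*
$$G_x(s)\le e^\varepsilon G_{1-x}(s)+\tfrac14\qquad\text{whenever }\|s\|_\infty\le B/4.\tag{3}$$

*Proof.* Let $W(y)=\sum_j(w(y_j)-By_j)$. It is convex, $W(0)=0$, and $-B\|y\|_1\le W(y)\le0$. Maximize $P_x(y)e^{W(y)}$ over $\Omega\times\{0,1\}$, and label the inputs so that a maximizer is $(y^*,0)$.

By Markov's inequality, $P_0$ puts mass at least $1/2$ on the points with $\|y\|_1\le2m$, of which there are at most $(k+1)^{2m}$. Therefore
$$P_0(y^*)e^{W(y^*)}\ge\tfrac12(k+1)^{-2m}e^{-2Bm}.\tag{4}$$
In particular, $P_0(y^*)\ge\tau$. Put $t=\nabla W(y^*)$ and $Q(v,x)=P_x(y^*+v)e^{\langle t,v\rangle}/P_0(y^*)$. Maximality gives (2).

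For (3), take $z_j=e^{t_j+s_j}\le e^{-B/2}$ on $\operatorname{supp}y^*$ and $z_j=0$ elsewhere. Write
$$\sum_yP_x(y)z^y=\nu\,G_x(s)+r_x,\qquad\nu=P_0(y^*)z^{y^*}.$$
The remainder $r_x\ge0$ comes from points outside $\Omega$ and from points of probability below $\tau$. Hence
$$r_x\le e^{-BM/2}+|\Omega|\tau\le2e^{-8Bm}.$$
Convexity gives $\langle t,y^*\rangle\ge W(y^*)$, and we also have $\langle s,y^*\rangle\ge-4Bm$. By (4), $\nu\ge\frac12(k+1)^{-2m}e^{-6Bm}$. Thus
$$r_x/\nu\le4\big((k+1)e^{-B}\big)^{2m}\le e^{-\varepsilon}/4.$$
Dividing (1) by $\nu$ proves (3). ∎

*Proof of the theorem.* Put $S=m^{2^{1-k}}$, so that $m^2/S=m^{1/\theta_k}\ge m$. In each case below we choose $\lambda>0$ and $w$ with $0\le w'\le2\lambda M$. We then apply Lemma B.1 with $B=8\lambda M+\log(k+1)+\varepsilon+2$. This gives
$$\log(1/\tau)=O(\lambda m^2+m+m\log k).\tag{5}$$
Since $G_0(0)\ge1$, inequality (3) also gives
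$$G_1(0)\ge\tfrac34e^{-\varepsilon}.\tag{6}$$

**Case 1: $S<4$.** Take $w(t)=\frac43\lambda\sqrt M\,t^{3/2}$, so that $w''(t)=\lambda\sqrt{M/t}$. Choose the constant $\lambda$ so that $e^{32/\lambda^2}-1<\frac34e^{-\varepsilon}$.

Consider a coordinate with $y_j^*\ge1$. At $v_j=\pm1$, its bracket in (2) is at least $\omega_j=\frac\lambda2\sqrt{M/(2y_j^*)}$. By convexity, the bracket is at least $\omega_j|v_j|$ at every admissible integer $v_j$. Moreover,
$$\sum_{v_j\ne0}e^{-\omega_j|v_j|}=\frac2{e^{\omega_j}-1}\le\frac4{\omega_j^2}=\frac{32y_j^*}{\lambda^2M}.$$
Multiplying over $\operatorname{supp}y^*$ and using $\|y^*\|_1\le M$ gives $\sum_{v\ne0}Q(v,1)\le e^{32/\lambda^2}-1$.

By (6), $(0,1)\in\mathcal H$. The coefficients $c(y^*,1)=1$ and $c(y^*,0)=-1$ therefore form a $\tau$-relation. Since $m^2<4m^{1/\theta_k}$, equation (5) finishes this case.

**Case 2: $S\ge4$.** Put $A=2\varepsilon+2$, and choose a constant $K\ge4A$ with
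$$\sum_{R=5}^\infty e^{2R-K(R-1)/8}\le e^{-\varepsilon}/4.\tag{7}$$
Take $\lambda=K/S$ and $w(t)=\lambda t^2$. Then (2) reads $Q(v,x)\le e^{-K|v|^2/S}$.

By (6), $\mathcal H$ has a point with label 1. Let $(u,1)$ be one with $|u|$ minimal, and put
$$\mathcal D=\{v-xu:(v,x)\in\mathcal H\}\subset\mathbb Z^k.$$
Minimality gives $|v-xu|\le2|v|$ for all $(v,x)\in\mathcal H$. We claim that $u\in\operatorname{span}\mathcal D$. Suppose otherwise, so that $\operatorname{span}\mathcal D$ has dimension at most $k-1$.

*Step 1: a separating functional.* Let $j\ge0$ be the largest integer for which $\mathcal D$ contains linearly independent $b_1,\dots,b_j$ with
$$\prod_{i\le j}|b_i|\le S^{2^j-1}.$$
The empty family qualifies, so $j$ exists. Let $U$ be the span of these vectors.

The Gram determinant of $b_1,\dots,b_j,u$ is a positive integer. By Hadamard's inequality, $\operatorname{dist}(u,U)\ge1/\prod_i|b_i|$. Hence there is $\phi\perp U$ with
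$$\langle\phi,u\rangle=1,\qquad|\phi|\le S^{2^j-1}\le m/S.$$
By maximality of $j$, every $b\in\mathcal D\setminus U$ satisfies
$$|b|>S^{2^j}\ge S\max\{1,|\phi|\}.\tag{8}$$

*Step 2: counting.* Let $R\ge S^{2^j}$. Let $d$ be the dimension of the span of $U$ and all $b\in\mathcal D$ with $|b|\le R$.

If $d>j$, extend $b_1,\dots,b_j$ to a basis using such vectors. Maximality of $j$ gives $R^{d-j}>S^{2^d-2^j}$. Thus $\log_SR$ exceeds the average of $2^j,\dots,2^{d-1}$, which is at least $d/2$ because $2^i\ge i+1$. If $d=j$, then $\log_SR\ge2^j\ge d/2$ directly. In both cases $d\le2\log_SR\le\log_2R$.

A $d$-dimensional subspace projects injectively onto some $d$ coordinates. Consequently,
$$\#\{b\in\mathcal D:|b|\le R\}\le(2R+1)^{\log_2R}\le e^{2R},\tag{9}$$
where the last step uses that $\log(2R+1)$ and $\log_2R$ are both at most $\sqrt{2R}$.

*Step 3: points outside the subspace.* Call $(v,x)\in\mathcal H$ *far* if $b=v-xu\notin U$. For such a point, (8) gives
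$$A|\phi||v|\le A|b||v|/S\le2A|v|^2/S.$$
So for $s\in\{0,A\phi\}$,
$$Q(v,x)e^{\langle s,v\rangle}\le e^{-K|v|^2/(2S)}\le e^{-K|b|^2/(8S)}\le e^{-K|b|/8}.$$
For each label, the map $v\mapsto b$ is injective. Group the points by $R=\lceil|b|\rceil\ge5$. By (9) and (7), far points contribute at most $e^{-\varepsilon}/4$ to each $G_x(s)$.

*Step 4: contradiction.* Every other point of $\mathcal H$ has $\langle\phi,v\rangle=x$. Let $a_x$ be the total weight of those with label $x$, so $a_0\ge1$. Since $A|\phi|\le Am/S\le B/4$, we may apply (3) at both $s=0$ and $s=A\phi$. This gives
$$a_0\le e^\varepsilon a_1+\tfrac12,\qquad e^Aa_1\le e^\varepsilon a_0+\tfrac12.$$
The first inequality implies $a_1\ge e^{-\varepsilon}a_0/2$. The second then implies $e^A\le4e^{2\varepsilon}$, which is false. Therefore $u\in\operatorname{span}\mathcal D$.

*Step 5: the relation.* Take a basis $v_i-x_iu$, $i\le r\le k$, of $\operatorname{span}\mathcal D$, with $(v_i,x_i)\in\mathcal H$. These vectors and $u$ are differences of points of $\Omega$, so they have length at most $2M$. Apply Cramer's rule on $r$ coordinates where the basis is independent. It gives integers $\Delta\ne0$ and $c_i$, all of absolute value at most $(2M)^k$, with
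$$\Delta u=\sum_ic_i(v_i-x_iu).$$
Write $[v,x]$ for the unit mass at $(y^*+v,x)$. Then
$$c=\Delta\big([u,1]-[0,0]\big)-\sum_ic_i\big([v_i,x_i]-[x_iu,x_i]\big)$$
is a $\tau$-relation with label sum $\Delta$ and $\|c\|_1\le2(k+1)(2M)^k$.

As $S\ge4$ forces $k\le\log_2m$, we have $\log\|c\|_1=O(\log^2m)=O(m)$. Finally, $\lambda m^2=Km^{1/\theta_k}$, so (5) finishes this case.

In both cases, Proposition 3.4 gives $1+\mathrm{err}\ge\sqrt{n\tau}/(8\|c\|_1)$, and the error bound follows. ∎

### B.3 Proposition 3.7 (Exchange of one unit)

From here on, the parameters are those of Section 3.3, and $k$ is the possibly reduced alphabet size. Thus $2^{k-1}\le1+\log_2\Lambda$. Recall that $V=\sum_jg_jT_j\ge1$ and $\Gamma=\sum_ye^{-q(y)/2}$.

**Lemma B.2 (Parameter bounds).** *If $C_0$ is large enough in terms of $c_0$, then*
$$\frac{3\Gamma V^2e^{4^k/\sigma^2}}{\eta\delta}\le e^{L/20},\tag{10}$$
$$\frac V{\sum_jg_j^2\sigma_j^2}\le3\eta.\tag{11}$$

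*Proof.* Implied constants in this proof may depend on $c_0$ but not on $C_0$. We have $S\le2\Lambda^{1/(2^k-1)}$, and hence $S^{2^{k-1}}\le2\Lambda^2$. The factors in (10) are bounded as follows.

- Since $V\le g_k\sigma\sqrt L=g_k\sqrt{S\Lambda}$, we have $\log V=O(\log\Lambda)$.
- Since $\Gamma\le\prod_j(1+\sqrt{2\pi}\sigma_j)\le(3\sigma)^k$, we have $\log\Gamma=O(k\chi+\log\Lambda)$. Also $k\chi\le\ell+k^2=O(\ell+\log\Lambda)$.
- We have $4^k/\sigma^2=O(\eta\log^2\Lambda)=O(\log^2L)$.

As $\log\Lambda=O(\ell+\log L)$, the logarithm of the left side of (10) is $O(\ell+\log^2L)$. This is at most $L/20$ for large $C_0$, because $L=C_0\ell$ and $\ell\ge1$.

For (11), the numbers $g_j\sigma_j$ grow by a factor of at least 4 at each step. So $V\le\frac43\sqrt L\,g_k\sigma_k$. Moreover,
$$g_k\sigma_k\ge\tfrac12\sqrt{S^{2^k-1}/\eta}\ge\sqrt L/(2\eta).$$
Hence $V/(g_k\sigma_k)^2\le8\eta/3$. ∎

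**Lemma B.3 (Adjacent values).** *For $0<\kappa\le4$ and $o\in\mathbb R^k$, let*
$$\Phi_{\kappa,o}(v)=\sum_{y\in\mathbb Z^k:\ \langle g,y\rangle=v}e^{-\kappa q(y-o)}.$$
*If $|v-\langle g,o\rangle|\le2V$, then $\Phi_{\kappa,o}(v)\le e^{350\eta}\,\Phi_{\kappa,o}(v\pm1)$.*

*Proof.* The sum is nonempty because $g_1=1$. Draw $y$ with probability proportional to its summand, and put $\nu_j=\mathbb E[y_j-o_j]/(g_j\sigma_j^2)$. For $b\in\mathbb Z^k$, translation by $b$ and Jensen's inequality give
$$\frac{\Phi_{\kappa,o}(v+\langle g,b\rangle)}{\Phi_{\kappa,o}(v)}\ge\exp\Big(-\kappa\Big[q(b)+2\sum_jb_jg_j\nu_j\Big]\Big).\tag{12}$$
Apply this to the carries $b=\pm\big((g_{j+1}/g_j)e_j-e_{j+1}\big)$. They are integer vectors with $\langle g,b\rangle=0$, so the left side is 1. It follows that
$$2|\nu_j-\nu_{j+1}|\le\frac{q(b)}{g_{j+1}}=\frac{g_{j+1}}{g_j^2\sigma_j^2}+\frac1{g_{j+1}\sigma_{j+1}^2}.$$
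By the choice of parameters,
$$\frac{g_{j+1}}{g_j^2\sigma_j^2}=64\cdot2^{-j}\eta,\qquad\frac1{g_j\sigma_j^2}\le8\cdot2^{-j}\eta.$$

The constraint $\langle g,y\rangle=v$ gives $\sum_jg_j^2\sigma_j^2\nu_j=v-\langle g,o\rangle$. By (11), a weighted average of the $\nu_j$ therefore has absolute value at most $6\eta$. Summing the increments,
$$2|\nu_1|+\sigma_1^{-2}\le(12+64+8)\eta=84\eta.$$
Now apply (12) with $b=\pm e_1$. ∎

*Proof of the proposition.* Both sides vanish outside $\mathcal B+\mathcal B$, so fix $s\in\mathcal B+\mathcal B$.

Put $(F,F')=(f_a,f_{a+1})$ if $|a|\le V$, and $(F,F')=(0,0)$ otherwise. Likewise, put $(H,H')=(f_b,f_{b-1})$ if $|b|\le V$, and $(0,0)$ otherwise. Since $f_v$ vanishes on $\mathcal B$ when $|v|>V$,
$$E_a=(F+\beta\psi)\mathbf 1_{\mathcal B},\qquad E_{a+1}\ge(F'+\beta\psi)\mathbf 1_{\mathcal B},$$
and similarly for $E_b$ and $E_{b-1}$. Define
$$X=(F*H+\beta F*\psi+\beta H*\psi)(s),\qquad\Psi=\beta^2\big(\psi\mathbf 1_{\mathcal B}*\psi\mathbf 1_{\mathcal B}\big)(s).$$
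Define $X'$ in the same way from $F'$ and $H'$. Then $(E_a*E_b)(s)\le X+\Psi$.

*Before truncation.* Completing the square gives
$$(f_v*\psi)(s)=e^{-2q(s)/3}\,\Phi_{3,s/3}(v),$$
$$(f_a*f_b)(s)=\mathbf 1\{\langle g,s\rangle=a+b\}\,e^{-q(s)}\,\Phi_{4,s/2}(a).$$
The indicator is unchanged when $(a,b)$ becomes $(a+1,b-1)$. Since $|\langle g,s\rangle|\le2V$, Lemma B.3 applies to every nonzero term of $X$. Hence $X\le e^{350\eta}X'$.

*The truncation error.* We have $f_v\le\psi^2\le\psi$ and $\beta\le1$. So restricting the three convolutions in $X'$ to $\mathcal B\times\mathcal B$ removes at most $3\mathcal E$, where
$$\mathcal E=\sum_{y+y'=s,\ (y,y')\notin\mathcal B\times\mathcal B}e^{-2q(y)-q(y')}.$$
Write $2q(y)+q(y')=q(s)/2+D$, with $D=q(y)+q(y-y')/2$. Then $D\ge q(y)$, and Cauchy–Schwarz gives $D\ge q(y')/3$.

Every integer point outside $\mathcal B$ has $q>L$. So each term of $\mathcal E$ has $D\ge L/3$, and therefore $D\ge L/6+q(y)/2$. Thus
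$$\mathcal E\le\Gamma e^{-L/6}e^{-q(s)/2}.$$
On the other hand, the coordinatewise roundings $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ lie in $\mathcal B$ and sum to $s$. This one pair gives
$$\Psi\ge\beta^2\exp\Big(-\frac{q(s)}2-\sum_j\frac1{2\sigma_j^2}\Big)\ge e^{-L/10}e^{-4^k/\sigma^2}e^{-q(s)/2}.$$
By (10), $3\mathcal E\le\eta\Psi$. Since $\Psi\le(E_{a+1}*E_{b-1})(s)$, we conclude that
$$X'+\Psi\le(1+\eta)(E_{a+1}*E_{b-1})(s).$$
The proposition follows from $e^{350\eta}(1+\eta)\le e^\zeta$. ∎

### B.4 Theorem 3.8 (Privacy, accuracy and cost)

If $n<1/\varepsilon$, the output $n/2$ has MSE at most $n^2/4\le\mathcal V_\varepsilon$. Assume from now on that $n\ge1/\varepsilon$, and take $c_0$ small enough that $\zeta\le\varepsilon/4$.

**Cost.** A user sends at most $2\sum_jT_j\le2\sqrt{S\Lambda}\le3\Lambda^{\theta_k}$ messages. If the alphabet was reduced, then $S\le2$, so the same bound holds with the original $k$.

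**Normalization.** Let $z_v=\sum_yE_v(y)$ and $Z_x=\mathbb Ez_{x+\xi}$. Convolution is commutative, so Proposition 3.7 allows a unit to move in either direction. Apply it with $b=V+2$, where $E_b=E_{b\pm1}=\beta\psi\mathbf 1_{\mathcal B}$, and sum over all points. This gives
$$e^{-\zeta}\le z_{v+1}/z_v\le e^\zeta\qquad\text{for all }v\in\mathbb Z.\tag{13}$$
Hence $e^{-\zeta}\le Z_1/Z_0\le e^\zeta$.

**Privacy.** Let $N,N'\in\mathbb N^n$ have independent entries with law $\pi$. On input $\mathbf x$, the law of $\sum_i\tilde Y_i$ is $\mathcal R_{\mathbf x}/\prod_iZ_{x_i}$, where
$$\mathcal R_{\mathbf x}=\mathbb E\big[E_{x_1+N_1-N_1'}*\cdots*E_{x_n+N_n-N_n'}\big].$$
Given $N$, choose an index $I$, with $I=i$ having probability $(N_i+1/n)/(\|N\|_1+1)$. We have $\pi(t)/\pi(t-1)=\alpha(t-1+1/n)/t$. So for every nonzero $r\in\mathbb N^n$,
$$\Pr[N+e_I=r]=\sum_{i:r_i\ge1}\Pr[N=r-e_i]\,\frac{r_i-1+1/n}{\|r\|_1}=\frac{\Pr[N=r]}\alpha.$$
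The law of $N+e_I$ is therefore at most $e^{\varepsilon'}$ times the law of $N$.

Suppose that $\mathbf x'=\mathbf x-e_i$. The vectors $\mathbf x+N-N'$ and $\mathbf x'+(N+e_I)-N'$ either agree or differ by the transfer of one unit between two users. Proposition 3.7 gives
$$\mathcal R_{\mathbf x}\le e^{\zeta+\varepsilon'}\mathcal R_{\mathbf x'}.$$
If $\mathbf x'=\mathbf x+e_i$, increment $N'$ in place of $N$. Including the normalization, the privacy loss is at most $\varepsilon'+2\zeta=\varepsilon$.

**Accuracy.** The implied constants below are absolute and do not depend on $c_0$ or $C_0$.

For $r\in\{1,2,3\}$, the function $t\mapsto t^re^{\zeta t}$ is increasing and superadditive on $\mathbb N$. Also $|N_1-N_1'|\le\max\{N_1,N_1'\}$, and $\|N\|_1$ is geometric with ratio $e^{-\varepsilon'}$, where $\varepsilon'-\zeta\ge\varepsilon/4$. Hence
$$\mathbb E\big[|\xi|^re^{\zeta|\xi|}\big]\le\frac2n\,\mathbb E\big[\|N\|_1^re^{\zeta\|N\|_1}\big]=O\Big(\frac1{n\varepsilon^r}\Big).\tag{14}$$
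By (13) and (14),
$$Z_x\ge z_x\,\mathbb Ee^{-\zeta|\xi|}\ge(1-O(c_0\rho))z_x.$$
Since $z_0\ge f_0(0)=1$, we also have $Z_x\ge1/2$ for small $c_0$.

Let $X=\langle g,\tilde Y\rangle-x$ on input $x$, so $|X|\le2V$. Let $\beta_0=\beta\sum_{y\in\mathcal B}\psi(y)$. By (10), $\beta_0V^2\le\eta\delta$. Before normalization, the $f$-terms put mass $\Pr[\xi=t](z_{x+t}-\beta_0)$ on $X=t$, and the remaining mass is $\beta_0$. Using $\mathbb E\xi=0$ and (13),
$$Z_x|\mathbb EX|\le\big|\mathbb E[\xi(z_{x+\xi}-z_x)]\big|+2V\beta_0\le\zeta z_x\,\mathbb E[\xi^2e^{\zeta|\xi|}]+2\eta\delta,$$
$$Z_x\,\mathbb EX^2\le z_x\big(\mathbb E\xi^2+\zeta\,\mathbb E[|\xi|^3e^{\zeta|\xi|}]\big)+4\eta\delta.$$
We have $n\varepsilon\ge1$ and $n\mathbb E\xi^2=\mathcal V_{\varepsilon'}\le(1+O(c_0\rho))\mathcal V_\varepsilon$. Together with (14), these give
$$|\mu_x-x|=O(c_0\rho),\qquad n\,\mathbb EX^2\le(1+O(c_0\rho))\mathcal V_\varepsilon+O(c_0\delta n).$$
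The analyzer's estimate is unbiased, and its variance is at most $n\max_x\mathbb EX^2/(\mu_1-\mu_0)^2$. For small $c_0$, this is at most $(1+\rho)\mathcal V_\varepsilon+\delta n$. ∎

### B.5 Corollaries 3.9 and 3.10 (Messages and bits)

We use the identity
$$(\log n)^{\theta_k}=\sqrt{\log n}\,\exp\Big(\frac{\log\log n}{2(2^k-1)}\Big).\tag{15}$$

**Messages.** For the upper bound, apply Theorem 3.8 with privacy parameter $\min\{\varepsilon,1\}$, $\rho=1$ and $\delta=1/n$. Then $\ell=O(\log n)$ uniformly in $k$.

For the lower bound, round the expected number of messages up to an integer $m\ge1$. By Theorem 3.5, error at most $n^{1/2-a}$ implies
$$m=\Omega\big((\log n)^{\theta_k}\big)\quad\text{or}\quad m\log k=\Omega(\log n).\tag{16}$$
The second alternative is impossible for $k=1$. It implies the first in both remaining ranges:

- If $2\le k\le\log\log n$, then $\theta_k\le2/3$ and $\log k\le\log\log\log n$.
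- If $\log\log n<k\le e^{\sqrt{\log n}}$, then (15) is $O(\sqrt{\log n})$ and $\log n/\log k\ge\sqrt{\log n}$.

**Bits.** For the upper bound, take $k=1+\lceil\log_2\log\log n\rceil$. By (15), $m=O(\sqrt{\log n})$ messages suffice, and $\log k=O(\log\log\log\log n)$.

For the lower bound, (16) holds for every $k$, and its second alternative already exceeds the claim. Under the first alternative there are two cases:

- If $k\ge\frac12\log_2\log\log n$, then $m=\Omega(\sqrt{\log n})$ and $\log k=\Omega(\log\log\log\log n)$.
- Otherwise, (15) gives $m=\Omega\big(\sqrt{\log n}\,e^{\frac12\sqrt{\log\log n}}\big)$, which also exceeds the claim. ∎
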